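# THE ASYMPTOTIC BEHAVIOR OF THE PROXIMAL POINT ALGORITHM FOR GENERAL MONOTONE OPERATORS IN COMPLETE CAT(0) METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inexact proximal point algorithm for a monotone operator on a Hadamard space. We assume that the iterates exist, but not that the operator has a zero or satisfies the range condition. If the squared step sizes have divergent sum and the errors are summable, then the iterates either are bounded or tend to infinity. In the first case, they $\Delta$-converge to a zero if a single resolvent is everywhere defined, and they converge in metric if the space is proper. An example shows that maximal monotonicity alone does not give $\Delta$-convergence. In the second case, they converge to a point at infinity that depends only on the operator, provided that the range of the operator stays away from zero or the space satisfies a visibility condition, as every Gromov hyperbolic Hadamard space does. Among proper Hadamard spaces, the visibility spaces are exactly those in which all such sequences converge to a point of the space or of its boundary.

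2020 *Mathematics subject classification*: primary 47H05; secondary 47J25, 53C23, 65K05.

*Keywords and phrases*: Hadamard space, monotone operator, proximal point algorithm, range condition, boundary at infinity, visibility space.

## 1. Introduction

Convex minimization, variational inequalities and the search for stationary states of evolution equations all lead to the problem of finding a zero of a monotone operator. The proximal point algorithm of Martinet [20] and Rockafellar [23] approaches it by applying the resolvents $J_{\lambda_1},J_{\lambda_2},\dots$ in succession. For a maximal monotone operator with a zero in a Hilbert space, Brézis and Lions [6] proved weak convergence whenever $\sum\lambda_n^2=\infty$ (see also [11]). Bačák [3] carried the case of convex functions over to Hadamard spaces. Khatibzadeh and Ranjbar treated monotone operators on these spaces. Their main theorem [16, Theorem 4.3] gives $\Delta$-convergence to a zero under four hypotheses: a zero exists, all resolvents are everywhere defined (the range condition), $\inf\lambda_n>0$, and the errors are summable. Leuştean, Nicolae and Sipoş [19, Theorem 3.13] relaxed the step condition to $\sum\lambda_n^2=\infty$ in an abstract setting, and Chaipunya and Kohsaka [10] recently treated monotone vector fields.

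These theorems require everywhere defined resolvents, and they give a limit only when there is a zero. The first restriction is a real one, since Chaipunya [9] has shown that a maximal monotone operator can violate the range condition even on a tripod. As for the second, the zero-free case in linear spaces goes back to Pazy [21] and Reich [22]. In Hadamard spaces, the closest results known to us concern a single nonexpansive mapping, and so apply to constant steps without errors. Orbits of linear growth converge to a point at infinity by Karlsson and Margulis [15], Karlsson [14] proved Denjoy–Wolff theorems under hyperbolicity assumptions, and the growth rate of firmly nonexpansive orbits is computed in [2]. Related results for gradient flows and gradient descent are in [8, 13]. On the negative side, Ryu [24] found unbounded orbits in Euclidean space that have no limiting direction.

In this paper, we consider any monotone operator $A$ for which the iterates $y_n$ exist. Let $\tau$ be the infimum of the norms of the values of $A$. Our main result, Theorem 4.4, assumes that $\sum\lambda_n^2=\infty$ and that the errors are summable. It states that $d(y_0,y_n)/(\lambda_1+\dots+\lambda_n)\to\tau$ and that $(y_n)$ either is bounded or tends to infinity. A bounded sequence $\Delta$-converges to a zero if one resolvent is everywhere defined. In a proper space it converges without any range assumption, and its limit is a zero if $A$ is maximal. An unbounded sequence converges to a boundary point if $\tau>0$ or if the space satisfies the visibility condition (V) of Section 2. This point does not depend on the starting point, the steps or the errors. The theorem contains [16, Theorem 4.3]. Its special case with a zero and the full range condition follows from [16, 19] and is not new.

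Without the range condition, one cannot compare the given sequence with a second orbit or restart the exact algorithm at an iterate. We compare the sequence with itself instead, through discrete maximum principles for $d(y_i,y_j)$ and for its square. Two-index estimates of this kind originate in the theory of nonlinear semigroups (see Kobayashi [17]). The use of a function that decreases at the escape rate follows Kohlberg and Neyman [18], Karlsson [14] and Gaubert and Vigeral [12].

Section 2 collects the background. Section 3 derives the inequalities that we need from monotonicity, and Section 4 contains the convergence theorems. The last two sections use special classes of operators to show that the additional assumptions cannot be omitted. In Section 5, subdifferentials show that convergence of the algorithm characterizes visibility among proper Hadamard spaces. In Section 6, we construct a maximal monotone operator with a zero whose exact iterates exist but do not $\Delta$-converge.

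## 2. Preliminaries

Throughout, $(X,d)$ is a Hadamard space, that is, a complete CAT(0) space, and $[x,y]$ is the geodesic segment from $x$ to $y$. Our reference for the geometry is [7]. The space is *proper* if its closed balls are compact. If $\gamma,\gamma'$ are unit speed geodesics from a common point, then $d(\gamma(t),\gamma'(t))/t$ is nondecreasing. The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and

$$d^2(y,P_Cx)\le d^2(x,y)-d^2(x,P_Cx)\quad(x\in X,\ y\in C).\tag{2.1}$$

For a bounded sequence $(x_n)$, the function $x\mapsto\limsup_n d(x,x_n)$ has exactly one minimizer, the *asymptotic center*. The sequence *$\Delta$-converges* to $x$ if $x$ is the asymptotic center of each of its subsequences.

The quasilinearization of Berg and Nikolaev [4] is

$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big),$$

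and its absolute value is at most $d(a,b)d(x,y)$. An element $x^*=[t\overrightarrow{ab}]$ of the dual space $X^*$ of [1], where $t\in\mathbb R$ and $a,b\in X$, is identified with the function $\langle x^*,\overrightarrow{xy}\rangle=t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$. Its norm $\|x^*\|=|t|d(a,b)$ is the least constant for which $|\langle x^*,\overrightarrow{xy}\rangle|\le\|x^*\|d(x,y)$ always holds. The zero function is denoted by $\mathbf 0$.

Following [16], an operator $A:X\to2^{X^*}$ is *monotone* if

$$\langle x^*,\overrightarrow{yx}\rangle-\langle y^*,\overrightarrow{yx}\rangle\ge0\quad(x^*\in Ax,\ y^*\in Ay),$$

and *maximal* if it has no proper monotone extension. A *zero* is a point $p$ with $\mathbf0\in Ap$. For $\lambda>0$, we write $u=J_\lambda w$ if $[\lambda^{-1}\overrightarrow{uw}]\in Au$. For monotone $A$ there is at most one such $u$, and the fixed points of $J_\lambda$ are the zeros of $A$ [16, Theorem 3.9]. The *range condition* says that the domain $D(J_\lambda)$ is $X$ for every $\lambda>0$. We put

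$$\tau=\tau(A)=\inf\{\|x^*\|:x\in X,\ x^*\in Ax\}.$$

The boundary $\partial X$ consists of the classes of geodesic rays at bounded distance from each other. Each $x\in X$ is joined to each $\xi\in\partial X$ by a unique ray. Fix $o\in X$ and let $\pi_r$ be the projection onto the closed ball of radius $r$ about $o$. Thus, if $d(o,x)\ge r$, then $\pi_rx$ is the point of $[o,x]$ at distance $r$ from $o$. A sequence $(x_n)$ converges to $\xi$ in the *cone topology* of $\overline X=X\cup\partial X$ if $d(o,x_n)\to\infty$ and $\pi_rx_n\to\gamma(r)$ for every $r$, where $\gamma$ is the ray from $o$ to $\xi$. This notion does not depend on $o$ [7, Chapter II.8].

The *Busemann function* $b(x)=\lim_{t\to\infty}(d(x,\gamma(t))-t)$ of a ray $\gamma$ is convex and 1-Lipschitz, and $b(\gamma(t))=-t$. The angular metric on $\partial X$ is $\angle(\xi,\eta)=\sup_p\angle_p(\xi,\eta)$, where $\angle_p$ is the Alexandrov angle. By [7, Proposition II.9.8], the rays $\gamma,\gamma'$ from any one point to $\xi,\eta$ satisfy

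$$d(\gamma(t),\gamma'(t))\le 2t\sin\big(\tfrac12\angle(\xi,\eta)\big)\le t\,\angle(\xi,\eta).\tag{2.2}$$

One calls $X$ a *visibility space* if any two distinct points of $\partial X$ are the ends of a geodesic line. For spaces that need not be proper, we use the following version of this property.

**Definition 2.1.** The space $X$ satisfies *condition* (V) *at* $o$ if, for all $r,\varepsilon>0$, there is $R\ge r$ such that $d(\pi_rx,\pi_ry)\le\varepsilon$ whenever $d(o,[x,y])\ge R$. It satisfies (V) if it does so at some point.

**Lemma 2.2.** *Gromov hyperbolic Hadamard spaces and proper visibility spaces satisfy* (V).

*Proof.* Suppose that triangles are $\delta$-slim, with $\delta>0$. Let $d(o,[x,y])\ge R$ and $s=R-2\delta\ge r$. The point $\pi_sx$ is at distance at least $2\delta$ from $[x,y]$, so it is within $\delta$ of $[o,y]$. Hence $d(\pi_sx,\pi_sy)\le2\delta$, and $d(\pi_rx,\pi_ry)\le2\delta r/s$. This proves (V).

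Now let $X$ be a proper visibility space in which (V) fails. By compactness of $\overline X$, there are sequences $x_k\to\xi$ and $y_k\to\eta$, with $\xi\ne\eta$ in $\partial X$, such that $d(o,[x_k,y_k])\to\infty$. Let $p$ lie on a line from $\xi$ to $\eta$. Since $\angle_p$ is continuous on $(\overline X\setminus\{p\})^2$ [7, Proposition II.9.2], we have $\angle_p(x_k,y_k)\to\pi$. But in a proper visibility space, $\angle_p(x,y)\to0$ as $d(p,[x,y])\to\infty$ [7, Proposition II.9.32]. This is a contradiction. □

## 3. Monotone operators

In this section and the next, $A:X\to2^{X^*}$ is an arbitrary monotone operator.

**Lemma 3.1.** *Let $u=J_\lambda w$, $u'=J_\mu w'$ and $z^*\in Az$. Then*

$$\frac{d^2(w,u')-d^2(u,u')-d^2(w,u)}{\lambda}+\frac{d^2(w',u)-d^2(u,u')-d^2(w',u')}{\mu}\ge0,\tag{3.1}$$

$$\frac{d(w,u')-d(u,u')}{\lambda}+\frac{d(w',u)-d(u,u')}{\mu}\ge0,\tag{3.2}$$

$$d(u,z)\le d(w,z)+\lambda\|z^*\|.\tag{3.3}$$

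*Proof.* Inequality (3.1) is twice the monotonicity inequality at $u$ and $u'$. For any $v\in X$, we have $d^2(w,u)\ge(d(w,v)-d(u,v))^2$, and therefore

$$2\langle\overrightarrow{uw},\overrightarrow{vu}\rangle=d^2(w,v)-d^2(u,v)-d^2(w,u)\le2d(u,v)\big(d(w,v)-d(u,v)\big).$$

Applying this estimate to both terms of (3.1) and dividing by $2d(u,u')$ gives (3.2). Together with monotonicity, it also gives

$$\lambda^{-1}d(u,z)\big(d(w,z)-d(u,z)\big)\ge\langle z^*,\overrightarrow{zu}\rangle\ge-\|z^*\|d(u,z),$$

and (3.3) follows on dividing by $d(u,z)$. The cases $u=u'$ and $u=z$ are trivial. □

**Definition 3.2.** A sequence $(y_n)_{n\ge0}$ is a *proximal sequence* of $A$, with steps $\lambda_n>0$ and errors $e_n\ge0$, if there are points $u_n$ such that

$$u_n=J_{\lambda_n}y_{n-1},\qquad d(u_n,y_n)\le e_n\quad(n\ge1).$$

It is *exact* if all $e_n$ vanish.

This is algorithm (4.3) of [16]. Under the range condition, such sequences exist for all starting points and steps. We set $u_0=y_0$, $e_0=0$ and

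$$t_n=\sum_{k=1}^n\lambda_k,\qquad s_n=\sum_{k=1}^n\lambda_k^2,\qquad E_n=\sum_{k=1}^ne_k,\qquad\rho_n=\frac{d(u_n,y_{n-1})}{\lambda_n}.$$

Since $\rho_n$ is the norm of an element of $Au_n$, we have $\rho_n\ge\tau$.

**Lemma 3.3.** *Let $(y_n)$ be a proximal sequence, let $u=J_\lambda w$ and let $0\le m<n$. Then*

$$\sum_{j=m+1}^n\lambda_j\big(d(u,u_j)-d(w,u_j)\big)\le\lambda\Big(d(u,u_m)-d(u,u_n)+\sum_{k=m}^{n-1}e_k\Big).$$

*Proof.* By (3.2), the $j$th term on the left is at most $\lambda(d(u,y_{j-1})-d(u,u_j))$. Use $d(u,y_{j-1})\le d(u,u_{j-1})+e_{j-1}$ and sum over $j$. □

The next lemma replaces the inequality $d(T^ix,T^jx)\le d(x,T^{j-i}x)$, which holds for the iterates of one nonexpansive mapping $T$.

**Lemma 3.4.** *Let $(y_n)$ be a proximal sequence, let $\sigma\ge0$ and put $F_{i,j}=d(u_i,u_j)-\sigma(t_j-t_i)$. If $0\le a\le i\le j$, then*

$$F_{i,j}\le\max_{a\le k\le j}F_{a,k}+2\sum_{k=a}^{j-1}e_k.$$

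*Proof.* For $a<i<j$, inequality (3.2) gives

$$\frac{F_{i-1,j}+e_{i-1}-F_{i,j}}{\lambda_i}+\frac{F_{i,j-1}+e_{j-1}-F_{i,j}}{\lambda_j}\ge0,$$

because the terms containing $\sigma$ cancel. Hence

$$F_{i,j}\le\max\{F_{i-1,j}+e_{i-1},\,F_{i,j-1}+e_{j-1}\}.$$

Repeat this step until the first index equals $a$ or the two indices coincide. In the latter case, the value reached is $0=F_{a,a}$. Along the way, each $e_k$ with $a\le k<j$ is added at most twice. □

**Definition 3.5.** Let $\sigma\ge0$. A *$\sigma$-barrier* of $A$ is a convex 1-Lipschitz function $h:X\to\mathbb R$ such that $h(J_\lambda w)\le h(w)-\sigma\lambda$ for all $\lambda>0$ and $w\in D(J_\lambda)$.

If $h$ is a $\sigma$-barrier, then every proximal sequence satisfies

$$d(y_0,y_n)\ge h(y_0)-h(y_n)\ge\sigma t_n-E_n.\tag{3.4}$$

## 4. Proximal point algorithm

We begin with the behavior of proximal sequences on the scale $t_n$. Here the errors need not be summable, and we assume only that

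$$t_n\to\infty,\qquad E_n/t_n\to0.\tag{4.1}$$

For constant steps and no errors, the existence of a ray that tracks the sequence is a special case of the theorem of Karlsson and Margulis [15].

**Theorem 4.1.** *Let $A$ be a monotone operator on a Hadamard space $X$ that has a proximal sequence satisfying (4.1). There is a number $\ell\in[0,\tau]$ with the following properties.*

(i) *Every proximal sequence of $A$ satisfying (4.1) has $d(y_0,y_n)/t_n\to\ell$. If $A$ satisfies the range condition, then $\ell=\tau$.*

(ii) *If $\ell>0$, then all these sequences converge to the same point $\xi\in\partial X$. If $\gamma_x$ is the ray from $x\in X$ to $\xi$, then $d(y_n,\gamma_x(\ell t_n))/t_n\to0$, and*

$$d^2(J_\lambda w,\gamma_w(\ell\lambda))\le d^2(w,J_\lambda w)-\ell^2\lambda^2\quad(\lambda>0,\ w\in D(J_\lambda)).\tag{4.2}$$

*Proof.* (i) Let $(y_n)$ satisfy (4.1) and put $\ell=\limsup_n d(y_0,y_n)/t_n$. For $z^*\in Az$, inequality (3.3) gives $d(y_n,z)\le d(y_0,z)+t_n\|z^*\|+E_n$. Hence $\ell\le\tau<\infty$. Since $d(u_n,y_n)\le E_n=o(t_n)$, there are indices $n_k\to\infty$ with $d(y_0,u_{n_k})/t_{n_k}\to\ell$. Define

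$$h(x)=\limsup_{k\to\infty}\frac1{t_{n_k}}\sum_{j=1}^{n_k}\lambda_j\big(d(x,u_j)-d(y_0,u_j)\big).$$

This function is finite, convex and 1-Lipschitz. Apply Lemma 3.3 with $m=0$ and $n=n_k$, and divide by $t_{n_k}$. The right side tends to $-\lambda\ell$, so $h$ is an $\ell$-barrier.

By (3.4), any proximal sequence $(y_n')$ satisfying (4.1), with its own steps and errors, has $\liminf_nd(y_0',y_n')/t_n'\ge\ell$. Both sequences were arbitrary, so all these lower and upper limits coincide.

Suppose that the range condition holds, and let $z_k=J_ky_0$ for $k\ge1$. Then $d(y_0,z_k)\ge k\tau$. For $u=J_\lambda w$, inequality (3.2) gives

$$d(u,z_k)-d(w,z_k)\le\lambda\,\frac{d(y_0,u)-d(u,z_k)}k\le\lambda\Big(\frac{2d(y_0,u)}k-\tau\Big).$$

Thus $x\mapsto\limsup_k(d(x,z_k)-d(y_0,z_k))$ is a $\tau$-barrier, and (3.4) gives $\ell\ge\tau$.

(ii) Fix an $\ell$-barrier $h$ and a point $x$. For $r\ge0$, consider the closed convex set $C_r=\{z:h(z)\le h(x)-r\}$. Let $(y_n)$ be any proximal sequence satisfying (4.1), and put $r_n=h(x)-h(y_n)$. By (3.4), part (i) and the bound $r_n\le d(x,y_n)$, both $r_n/t_n$ and $d(x,y_n)/t_n$ tend to $\ell$.

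For large $n$, convexity of $h$ shows that $C_r$ contains the point of $[x,y_n]$ at distance $r\,d(x,y_n)/r_n$ from $x$. Hence $d(x,C_r)\le r$, and equality holds because $h$ is 1-Lipschitz. Put $\gamma(r)=P_{C_r}x$. If $r'<r$, the point of $[x,\gamma(r)]$ at distance $r'$ from $x$ belongs to $C_{r'}$, so it equals $\gamma(r')$. Therefore $\gamma$ is a geodesic ray, determined by $h$ and $x$ alone. By (2.1),

$$d^2(z,\gamma(r))\le d^2(x,z)-r^2\quad(z\in C_r).\tag{4.3}$$

Taking $z=y_n$ and $r=r_n$, we obtain $d(y_n,\gamma(r_n))=o(t_n)$, and hence $d(y_n,\gamma(\ell t_n))=o(t_n)$. With $o=x$ and $R_n=d(x,y_n)$, it follows that

$$d(\pi_ry_n,\gamma(r))\le\frac r{R_n}\,d(y_n,\gamma(R_n))\to0\quad(r>0).$$

So every such sequence converges to the end $\xi$ of $\gamma$. By uniqueness of limits, $\xi$ does not depend on $x$, and $\gamma=\gamma_x$. Finally, (4.2) is (4.3) with $x=w$, $z=J_\lambda w$ and $r=\ell\lambda$. □

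For the finer behavior, we impose the conditions

$$\sum_{n=1}^\infty\lambda_n^2=\infty,\qquad\sum_{n=1}^\infty e_n<\infty,\tag{4.4}$$

which imply (4.1). The following two lemmas take the place of the range condition.

**Lemma 4.2.** *If a proximal sequence of $A$ satisfies (4.4), then $\liminf_n\rho_n=\ell=\tau$.*

*Proof.* Since $\ell\le\tau\le\rho_n$, it suffices to rule out $\liminf_n\rho_n>\ell$. Assume this inequality, and choose $\ell<\sigma<\rho<\liminf_n\rho_n$. A tail of a proximal sequence is again a proximal sequence. After discarding finitely many terms, we may therefore suppose that

$$\rho_n\ge\rho P\quad(n\ge1),\qquad\text{where }P=\prod_{k\ge1}(1+e_k)^2.$$

Put $P_i=\prod_{0\le k<i}(1+e_k)^2\in[1,P]$ and

$$W_{i,j}=\frac{1+d^2(u_i,u_j)}{P_iP_j}\quad(i,j\ge0).$$

For an array $Z$ and $i,j\ge1$, write

$$(LZ)_{i,j}=\frac{Z_{i-1,j}-Z_{i,j}}{\lambda_i}+\frac{Z_{i,j-1}-Z_{i,j}}{\lambda_j}.$$

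The inequality $1+(a+e)^2\le(1+e)^2(1+a^2)$, valid for $a,e\ge0$, shows that

$$\frac{1+d^2(y_{i-1},u_j)}{P_iP_j}\le W_{i-1,j},\qquad\frac{1+d^2(u_i,y_{j-1})}{P_iP_j}\le W_{i,j-1}.$$

Apply (3.1) to $u_i$ and $u_j$ and divide by $P_iP_j$. This yields

$$(LW)_{i,j}\ge\frac{\lambda_i\rho_i^2+\lambda_j\rho_j^2}{P_iP_j}\ge\rho^2(\lambda_i+\lambda_j).\tag{4.5}$$

Since $d(u_0,u_i)/t_i\to\ell<\sigma$, there is $C$ with $1+d^2(u_0,u_i)\le C+\sigma^2t_i^2$ for all $i\ge0$. Set $\alpha=(\rho^2+\sigma^2)/2$, $\beta=(\rho^2-\sigma^2)/2>0$ and

$$V_{i,j}=C+\alpha(t_i-t_j)^2-\beta(s_i+s_j).$$

We have $(V_{i-1,j}-V_{i,j})/\lambda_i=(\alpha+\beta)\lambda_i-2\alpha(t_i-t_j)$. Adding the symmetric expression gives $(LV)_{i,j}=\rho^2(\lambda_i+\lambda_j)$. By (4.5), the array $Z=W-V$ satisfies $LZ\ge0$, so

$$Z_{i,j}\le\max\{Z_{i-1,j},Z_{i,j-1}\}\quad(i,j\ge1).$$

Because $s_i\le t_i^2$, we also have $V_{i,0}\ge C+\sigma^2t_i^2\ge W_{i,0}$. Thus $Z_{i,0}=Z_{0,i}\le0$, and induction on $i+j$ gives $Z\le0$ everywhere. On the diagonal, this says that $0<W_{i,i}\le C-2\beta s_i$, contrary to $s_i\to\infty$. □

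**Lemma 4.3.** *Let $\tau=0$ and let $(y_n)$ be a proximal sequence satisfying (4.4). If $u=J_\lambda w$, then*

$$\limsup_{n\to\infty}\big(d(u,y_n)-d(w,y_n)\big)\le0.$$

*Proof.* Let $\varepsilon>0$. By Lemma 4.2, there is $a\ge1$ with $\rho_a\le\varepsilon$ and $\sum_{k\ge a}e_k\le\varepsilon$. Repeated use of (3.3) with $z=u_a$ gives $d(u_a,u_k)\le\varepsilon(t_k-t_a)+\varepsilon$ for $k\ge a$. By Lemma 3.4 with $\sigma=\varepsilon$,

$$d(u_i,u_j)\le\varepsilon(t_j-t_i)+3\varepsilon\quad(a\le i\le j).\tag{4.6}$$

Suppose that $t_n\ge t_a+1$, and let $m\ge a$ be the largest index with $t_n-t_m\ge1$. For $m<j\le n$, inequality (4.6) gives $d(u_j,u_n)\le4\varepsilon$. Divide the inequality of Lemma 3.3 by $t_n-t_m$ and use (4.6) once more. We get

$$d(u,u_n)-d(w,u_n)-8\varepsilon\le\lambda\,\frac{d(u_m,u_n)+\varepsilon}{t_n-t_m}\le5\lambda\varepsilon.$$

Since $d(u_n,y_n)\to0$ and $\varepsilon$ is arbitrary, the lemma follows. □

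We can now prove the main theorem.

**Theorem 4.4.** *Let $A$ be a monotone operator on a Hadamard space $X$, and let $(y_n)$ be a proximal sequence of $A$ with $\sum\lambda_n^2=\infty$ and $\sum e_n<\infty$. Then $d(y_0,y_n)/t_n\to\tau(A)$, and either $(y_n)$ is bounded or $d(y_0,y_n)\to\infty$. The same alternative holds for all such sequences of $A$, and it is the first one if $A$ has a zero. Moreover:*

(i) *if $(y_n)$ is bounded and $D(J_\mu)=X$ for some $\mu>0$, then $(y_n)$ $\Delta$-converges to a zero of $A$;*

(ii) *if $(y_n)$ is bounded and $X$ is proper, then $(y_n)$ converges in metric, and its limit is a zero of $A$ when $A$ is maximal;*

(iii) *if $(y_n)$ is unbounded, and either $\tau(A)>0$ or $X$ satisfies* (V)*, then $(y_n)$ converges to a point of $\partial X$ that depends only on $A$.*

*Proof.* The growth rate is given by Theorem 4.1 and Lemma 4.2. If $\tau>0$, then $A$ has no zero and all the assertions follow from Theorem 4.1. So let $\tau=0$.

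Suppose that a subsequence $(y_{n_k})$ is bounded. By Lemma 4.3,

$$h(x)=\limsup_kd(x,y_{n_k})\tag{4.7}$$

is a $0$-barrier. Its sublevel sets are bounded, so (3.4) shows that every proximal sequence with summable errors is bounded. This proves the alternative and its independence of the sequence. If $p$ is a zero, then (3.3) gives

$$d(y_n,p)\le d(y_{n-1},p)+e_n,\tag{4.8}$$

so $\lim_nd(y_n,p)$ exists and $(y_n)$ is bounded.

(i) Let $q$ be the asymptotic center of a subsequence, and define $h$ by (4.7). Then $h(J_\mu q)\le h(q)$. Since $q$ is the unique minimizer of $h$, we get $J_\mu q=q$, so $q$ is a zero. If $q'$ is the asymptotic center of another subsequence, then both $\lim_nd(y_n,q)$ and $\lim_nd(y_n,q')$ exist. By the minimizing properties of $q$ and $q'$, each limit is at most the other. Hence $q'$ also minimizes $h$, and $q'=q$. Thus $(y_n)$ $\Delta$-converges to $q$.

(ii) Let $p$ be the limit of a convergent subsequence. Lemma 4.3 gives $d(J_\lambda w,p)\le d(w,p)$ whenever $J_\lambda w$ exists. Hence (4.8) holds, and $y_n\to p$. Consequently $u_n\to p$. For $z^*\in Az$, monotonicity gives

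$$\langle z^*,\overrightarrow{u_nz}\rangle\ge-\rho_n\,d(u_n,z).$$

By Lemma 4.2, we may pass to the limit along a subsequence with $\rho_n\to0$, which gives $\langle z^*,\overrightarrow{pz}\rangle\ge0$. Thus adding $(p,\mathbf0)$ to the graph of $A$ preserves monotonicity. If $A$ is maximal, then $\mathbf0\in Ap$.

(iii) Let (V) hold at $o$. Let $(y_m')$ be any proximal sequence of $A$ satisfying (4.4), possibly $(y_n)$ itself. Both sequences tend to infinity. By Lemma 4.3, the function

$$g(x)=\limsup_n\big(d(x,y_n)-d(o,y_n)\big)$$

is a $0$-barrier. By (3.4), there is $C>0$ such that $g(y_m')<C$ for all $m$.

Given $r,\varepsilon>0$, take $R$ from (V), and let $m$ be so large that $d(o,y_m')\ge2R+C$. For all sufficiently large $n$ and every $z\in[y_m',y_n]$, the triangle inequality gives

$$2d(o,z)\ge d(o,y_m')+d(o,y_n)-d(y_m',y_n)\ge2R.$$

Therefore $\limsup_nd(\pi_ry_m',\pi_ry_n)\le\varepsilon$ for all large $m$. It follows that $(\pi_ry_n)$ is a Cauchy sequence and that $(\pi_ry_m')$ has the same limit, say $\gamma(r)$. As a pointwise limit of unit speed geodesics, $\gamma$ is a ray from $o$. Both sequences converge to its end. □

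For exact sequences, the individual steps also acquire a limiting speed and, when $\tau>0$, a limiting direction.

**Corollary 4.5.** *Let $(x_n)$ be an exact proximal sequence of a monotone operator, with $\sum\lambda_n^2=\infty$. Then $d(x_n,x_{n-1})/\lambda_n$ is nonincreasing and tends to $\tau$. If $\tau>0$, then, with the rays of Theorem 4.1,*

$$d\big(x_n,\gamma_{x_{n-1}}(\tau\lambda_n)\big)/\lambda_n\to0.$$

*Proof.* Inequality (3.3) with $z=w=x_n$ gives $\rho_{n+1}\le\rho_n$. Now apply Lemma 4.2 and (4.2). □

**Remark 4.6.** The conditions on the steps and errors cannot be weakened. For the zero operator on $\mathbb R$, the sequence $y_n=E_n$ is proximal. So $E_n/t_n\to0$ is needed in Theorem 4.1, and $\sum e_n<\infty$ is needed in Theorem 4.4. For the classical example of the rotation of $\mathbb R^2$ by a right angle, the exact iterates satisfy $|x_n|=|x_0|\prod_{k\le n}(1+\lambda_k^2)^{-1/2}$. If $x_0\ne0$, they converge to the only zero just when $\sum\lambda_n^2=\infty$.

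## 5. Subdifferential case

Theorem 4.4(iii) uses a visibility condition when $\tau=0$. We now show that some such condition is needed even in convex minimization. If $f:X\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, then $\partial f$ is monotone, satisfies the range condition and has the resolvents

$$J_\lambda^{f}x=\operatorname*{Argmin}_{z\in X}\Big\{f(z)+\frac1{2\lambda}d^2(z,x)\Big\}$$

(see [16, Theorem 5.2 and Proposition 5.3]). This formula shows that, for two such functions,

$$f\ge g\ \text{ and }\ f(J_\lambda^gx)=g(J_\lambda^gx)\quad\Longrightarrow\quad J_\lambda^fx=J_\lambda^gx.\tag{5.1}$$

The next theorem shows that the Euclidean phenomenon found by Ryu [24] occurs whenever two boundary points are close in angle.

**Theorem 5.1.** *Suppose that $\xi,\eta\in\partial X$ are distinct and $\angle(\xi,\eta)\le1/2$. Let $x_0\in X$ and let $\lambda_n>0$ satisfy $\sum\lambda_n=\infty$. There is a convex 1-Lipschitz function $f:X\to\mathbb R$ such that the sequence $x_n=J^f_{\lambda_n}x_{n-1}$ has one subsequence converging to $\xi$ and another converging to $\eta$.*

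*Proof.* Take $o=x_0$. Let $\gamma_k$ be the ray from $o$ to $\xi$ for odd $k$, and to $\eta$ for even $k$. Let $b_k$ be its Busemann function. By (2.2), $b_j(\gamma_k(t))\le-t/2$ for all $j,k$. We shall choose numbers $a_k\ge0$, starting with $a_1=0$, and put

$$g_k=4^{-k}b_k-a_k,\qquad f_k=\max\{g_1,\dots,g_k\}.$$

Let $(x_n^k)_n$ be the exact proximal sequence of $\partial f_k$ with steps $\lambda_n$ and starting point $o$.

We claim that $(x_n^k)_n$ converges to the end of $\gamma_k$, whatever the numbers $a_j\ge0$ are. For $c,\lambda>0$ and $z\in X$, writing $D=d(z,\gamma_k(t))$, we have

$$cb_k(z)+\frac{D^2}{2\lambda}\ge-ct-cD+\frac{D^2}{2\lambda}\ge-ct-\frac{\lambda c^2}2,$$

with equality at $z=\gamma_k(t+\lambda c)$. Thus $J_\lambda^{g_k}\gamma_k(t)=\gamma_k(t+4^{-k}\lambda)$. For $j<k$ and $t\ge T:=4^ka_k$, we also have

$$g_j(\gamma_k(t))\le-2\cdot4^{-k}t\le g_k(\gamma_k(t)).$$

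By (5.1), $\gamma_k(T+4^{-k}t_n)$ is therefore an exact proximal sequence of $\partial f_k$. It has growth rate $4^{-k}>0$ and converges to the end of $\gamma_k$. Theorem 4.1(ii) now proves the claim.

Given $a_1,\dots,a_k$, choose $n_k>n_{k-1}$, where $n_0=0$, such that

$$d(o,x^k_{n_k})\ge k,\qquad d(\pi_kx^k_{n_k},\gamma_k(k))\le1/k.\tag{5.2}$$

Then choose $a_{k+1}\ge0$ so large that $g_{k+1}\le f_k$ at the points $x^k_1,\dots,x^k_{n_k}$. By (5.1) and induction, $x_n^j=x_n^k$ and $f_j(x_n^k)=f_k(x_n^k)$ whenever $j\ge k$ and $1\le n\le n_k$.

The function $f=\sup_kf_k$ is finite, because $g_k\le d(o,\cdot)$. It is convex and 1-Lipschitz. By (5.1), its proximal sequence satisfies $x_n=x_n^k$ for $n\le n_k$. By (5.2), $x_{n_k}$ tends to $\xi$ along odd $k$ and to $\eta$ along even $k$. □

**Corollary 5.2.** *For a proper Hadamard space $X$, the following are equivalent:*

(i) *$X$ is a visibility space;*

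(ii) *for every monotone operator on $X$, every proximal sequence satisfying (4.4) converges in $\overline X$;*

(iii) *for every convex Lipschitz function $f$ and every $x\in X$, the sequence $((J_1^f)^nx)$ converges in $\overline X$.*

*Proof.* Lemma 2.2 and Theorem 4.4 show that (i) implies (ii), and (iii) is a special case of (ii). If two distinct boundary points of a proper Hadamard space are not joined by a line, then they are joined by a geodesic of the Tits metric [7, Proposition II.9.21]. This metric dominates $\angle$. Hence, if (i) fails, there are distinct boundary points at angle at most $1/2$, and (iii) fails by Theorem 5.1. □

We do not characterize the nonproper spaces in which all unbounded proximal sequences converge. However, in an arbitrary Hadamard space, condition (V) is equivalent to the following uniform control of their directions.

**Proposition 5.3.** *A Hadamard space satisfies* (V) *at $o$ if and only if, for all $r,\varepsilon>0$, there is $R\ge r$ such that every exact proximal sequence $(x_n)$ of every monotone operator, with $x_0=o$, satisfies*

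$$d(\pi_rx_i,\pi_rx_j)\le\varepsilon\quad\text{whenever }d(o,x_i)\ge R\text{ and }d(o,x_j)\ge R.$$

*Proof.* Assume (V). Let $i\le j$, and let $m\le j$ maximize $d(o,x_m)$. By Lemma 3.4 with $\sigma=0$ and $a=0$, both $d(x_i,x_m)$ and $d(x_j,x_m)$ are at most $d(o,x_m)$. If $d(o,x_i),d(o,x_j)\ge R$, the triangle inequality shows that $[x_i,x_m]$ and $[x_j,x_m]$ are at distance at least $R/2$ from $o$. It remains to apply (V), with $\varepsilon/2$, to these two segments.

Conversely, let $R$ have the stated property, let $d(o,[x,y])\ge R$ and put $z=P_{[x,y]}o$. Define $f=d(\cdot,x)$ on $[z,x]$ and $f=+\infty$ elsewhere. The point $x_1=J^f_{\lambda_1}o$ lies on $[z,x]$. Its minimizing property and (2.1) give

$$d^2(x_1,z)\le d^2(o,x_1)-d^2(o,z)\le2\lambda_1d(x_1,z).$$

If $\lambda_2>d(z,x)$, then $x_2=J^f_{\lambda_2}x_1=x$. Hence $d(\pi_rx_1,\pi_rx)\le\varepsilon$, and letting $\lambda_1\to0$ gives $d(\pi_rz,\pi_rx)\le\varepsilon$. The same argument applies to $y$, so $d(\pi_rx,\pi_ry)\le2\varepsilon$. □

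## 6. Maximal monotone case

By Theorem 4.4(ii), maximality can replace the range condition in [16, Theorem 4.3] when the space is proper and the iterates exist. This is not so in general.

**Theorem 6.1.** *There are a Hadamard space $X$, a maximal monotone operator $A$ on $X$ with a zero, and an exact proximal sequence of $A$ with steps $\lambda_n\ge1$ that is not $\Delta$-convergent.*

*Proof.* For $\theta\in\mathbb R$ and $\delta>0$, put

$$\kappa(\theta)=e^{-|\theta|^{3/2}},\qquad\psi(\theta)=1+\cos\min\{|\theta|,\pi\},\qquad a(\theta)=\delta(1+\cos\theta).$$

We first show that, for small $\delta$, the kernel

$$K(\theta,\theta')=\kappa(\theta-\theta')-a(\theta)a(\theta')\psi(\theta-\theta')$$

is positive semidefinite. The Fourier transform of $\psi$ is $\hat\psi(\omega)=2\sin(\pi\omega)/(\omega(1-\omega^2))$, which is $O((1+|\omega|)^{-3})$. The function $\hat\kappa/2\pi$ is the symmetric stable density of index $3/2$. It is continuous, strictly positive and asymptotic to a positive multiple of $|\omega|^{-5/2}$ (see [5]). Thus $\hat\kappa(\omega)\ge c(1+|\omega|)^{-5/2}$ for some $c>0$.

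For finitely many real numbers $\alpha_j,\vartheta_j$, let $m(\omega)=\sum_j\alpha_je^{\mathrm i\omega\vartheta_j}$. By Fourier inversion,

$$\begin{aligned}\sum_{j,k}\alpha_j\alpha_ka(\vartheta_j)a(\vartheta_k)\psi(\vartheta_j-\vartheta_k)&=\frac{\delta^2}{2\pi}\int\hat\psi(\omega)\Big|m(\omega)+\frac{m(\omega+1)+m(\omega-1)}2\Big|^2d\omega\\&\le C\delta^2\int(1+|\omega|)^{-3}|m(\omega)|^2\,d\omega,\end{aligned}$$

where $C$ is an absolute constant. Fix $\delta>0$ with $C\delta^2\le c/2\pi$. Then the last expression is at most

$$\frac1{2\pi}\int\hat\kappa(\omega)|m(\omega)|^2\,d\omega=\sum_{j,k}\alpha_j\alpha_k\kappa(\vartheta_j-\vartheta_k),$$

as required. Consequently, there are a real Hilbert space $H$ and a map $\phi:\mathbb R\to H$ with $\langle\phi(\theta),\phi(\theta')\rangle=K(\theta,\theta')$.

Let $Y$ be the Euclidean cone over $\mathbb R$. Its points are the pairs $(r,\theta)$ with $r\ge0$, those with $r=0$ being identified, and its squared distance is

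$$r^2+r'^2-2rr'\cos\min\{|\theta-\theta'|,\pi\}.$$

The cone over a complete CAT(1) space is a Hadamard space [7, Proposition I.5.9 and Theorem II.3.14]. Hence so is the $\ell^2$-product $X=\mathbb R\times Y\times H\times\mathbb R$. Let $p$ be its origin. For $n\ge0$, put

$$\theta_n=\sum_{k=1}^n\frac1k,\qquad r_n=\prod_{k=1}^n\kappa(1/k),\qquad x_n=\big(r_na(\theta_n),\,(r_na(\theta_n),\theta_n),\,r_n\phi(\theta_n),\,2^{-n}\big).$$

The numbers $r_n$ decrease to a limit $r_\infty>0$. The definition of $K$ gives $d^2(x_i,p)=r_i^2+4^{-i}$ and

$$d^2(x_i,x_j)=r_i^2+r_j^2-2r_ir_j\kappa(\theta_j-\theta_i)+(2^{-i}-2^{-j})^2\le3.$$

Since $r_i=r_{i-1}\kappa(1/i)$, we obtain $\langle\overrightarrow{x_ix_{i-1}},\overrightarrow{px_i}\rangle=4^{-i}$ for $i\ge1$. For $j>i\ge1$, we likewise obtain

$$\langle\overrightarrow{x_ix_{i-1}},\overrightarrow{x_jx_i}\rangle=r_jr_{i-1}\big(\kappa(1/i)\kappa(\theta_j-\theta_i)-\kappa(\theta_j-\theta_i+1/i)\big)+2^{-i}(2^{-i}-2^{-j})\ge\frac{4^{-i}}2,$$

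because $(s+t)^{3/2}\ge s^{3/2}+t^{3/2}$ for $s,t\ge0$.

Take $\lambda_n=4^{n^2}$ and $x_n^*=[\lambda_n^{-1}\overrightarrow{x_nx_{n-1}}]$. Then $\langle x_i^*,\overrightarrow{px_i}\rangle\ge0$ and, for $j>i$,

$$\langle x_i^*,\overrightarrow{x_jx_i}\rangle-\langle x_j^*,\overrightarrow{x_jx_i}\rangle\ge\frac{4^{-i}}{2\lambda_i}-\frac3{\lambda_j}\ge0.$$

So $(p,\mathbf0)$ and the pairs $(x_n,x_n^*)$, $n\ge1$, form the graph of a monotone operator. By Zorn's lemma, it has a maximal monotone extension $A$. The point $p$ is a zero of $A$, and $x_n=J_{\lambda_n}x_{n-1}$.

Finally, $\theta_n\to\infty$ and $\theta_n-\theta_{n-1}\to0$. Hence the first coordinate $r_na(\theta_n)$ of $x_n$ tends to $0$ along one subsequence and to $2\delta r_\infty$ along another. If it tends to $\alpha$ along $(x_{n_k})$, then

$$\limsup_kd^2((\beta,z),x_{n_k})=(\beta-\alpha)^2+\limsup_kd^2(z,z_{n_k}),$$

where $z_n$ denotes the last three coordinates of $x_n$. The asymptotic center of $(x_{n_k})$ therefore has first coordinate $\alpha$. The two subsequences have different asymptotic centers, so $(x_n)$ is not $\Delta$-convergent. □
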